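# Computable Error Bounds for Regularized Modified BPDN with Arbitrary Matrices: A Fourth-Root Gap, Optimal under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Vaswani gave computable error bounds for regularized modified BPDN (reg-mod-BPDN) that need no sufficient conditions, and examined their tightness by simulation. We ask how tight a computable bound can be guaranteed to be. The noise and the prior error have bounded energy, the signal has bounded $\ell_1$ norm outside the known support, and the $\ell_2$ error is measured on any $k$ linear features of the signal. For every measurement matrix, we compute in polynomial time upper and lower bounds on the worst-case error of suitably tuned reg-mod-BPDN whose ratio is at most $5k^{1/4}$. We then prove that no polynomial-time algorithm achieves an exponent below $1/4$, assuming the randomized exponential time hypothesis (ETH). Those hard instances have signal length superpolynomial in $k$. Under the planted clique conjecture, length $k^2$ suffices. Finally, under randomized ETH, the null space constant of a given set $\Delta$ cannot be approximated within $|\Delta|^{1/3-\xi}$ for any fixed $\xi>0$.

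**Index Terms:** compressive sensing, partially known support, computable bounds, hardness of approximation

## I. Introduction

Consider estimating $x\in\mathbb R^m$ from
$$y=Ax+w,\qquad A\in\mathbb R^{n\times m},$$
given a support estimate $T$ and a value estimate $\hat\mu$ that vanishes outside $T$. Lu and Vaswani [1] proposed reg-mod-BPDN, which returns a minimizer $\hat x$ of
$$L(b)=\gamma\|b_{T^c}\|_1+\tfrac12\|y-Ab\|_2^2+\tfrac12\lambda\|b_T-\hat\mu_T\|_2^2 .\tag{1}$$

A central aim of [1] is an error bound that can be evaluated for the matrix at hand and needs no sufficient conditions. Such bounds are used there to compare methods and to select parameters. Both uses require the bound to be close to the true error, and [1] supports this numerically. We determine the best exponent with which closeness to the worst-case error can be guaranteed in polynomial time.

Our contributions are as follows.

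1. For every matrix, we compute two-sided bounds on the worst-case error over the class (2) below. They are within a factor $5k^{1/4}$ of each other, where $k$ is the number of features on which the error is measured (Theorem 1).
2. We prove that the exponent $1/4$ is optimal under randomized ETH (Theorem 2), and separately under the planted clique conjecture (Theorem 3).
3. For exactly sparse signals, we obtain a computable recovery certificate. On every matrix with restricted isometry constant $\delta_{|T|+s_0}\le1/2$, it succeeds for every given set of missed indices of size up to a constant times $s_0^{2/3}$ (Corollary 1).
4. Under randomized ETH, the null space constant of a given set $\Delta$ is inapproximable within $|\Delta|^{1/3-\xi}$ (Theorem 4). This is the quantity that the exact recovery coefficient (ERC) of [1], [2] estimates.

### A. Notation and Problem Definition

A prime denotes transpose. The matrix $E_T$ restricts a vector to the indices in $T$, and $e_i$ is a coordinate vector. The restricted isometry constant $\delta_s$ is the least $\delta$ such that $|\|Ab\|_2^2-\|b\|_2^2|\le\delta\|b\|_2^2$ for all $s$-sparse $b$.

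Fix $\lambda,\epsilon,\tau>0$. Call a pair $(x,w)$ *admissible* if
$$\|w\|_2^2+\lambda\|x_T-\hat\mu_T\|_2^2\le\epsilon^2,\qquad \|x_{T^c}\|_1\le\tau .\tag{2}$$
Sec. II also applies with $\lambda=0$ if $A_T$ has full column rank or $T=\emptyset$. These cases are modified BPDN and BPDN.

Let $B\in\mathbb R^{k\times m}$ specify the features of interest. It may select coefficients, produce the pixels of a region of an image, or be the identity. Set $\gamma=\epsilon^2/\tau$ and define
$$\mathcal E=\sup\|B(x-\hat x)\|_2 ,$$
where the supremum is over admissible pairs and minimizers of (1). Let $\mathcal E^*$ be the infimum of the same worst-case error over all estimators. The problem is to approximate $\mathcal E$ from $(A,B,T,\lambda,\epsilon,\tau)$.

### B. Related Work

The bounds of [1] extend Tropp's analysis [2]. They depend on the missed set $\Delta$ and on the particular signal and noise, and no ratio to the true error is proved. Linear and semidefinite programs that verify recovery conditions appear in [3]–[5]. The algorithm of [6] computes the compatibility factor of a given set, but it enumerates all sign patterns on that set.

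For signal classes defined by quadratic constraints, computable bounds are tight up to logarithmic factors [7]. That theory does not cover the $\ell_1$ constraint in (2). The general method that does apply estimates the radius of a $k$-dimensional convex body within a factor $O(\sqrt{k/\log k})$, which is optimal when the body is given by an oracle [8]. Theorem 1 halves this exponent by using the explicit description of the body.

Exact verification of the usual recovery conditions is NP-hard or coNP-hard [9], [10], and approximate verification of restricted isometry is also hard [11]. Average-case evidence for a square-root barrier in certifying restricted isometry is given in [12], [13]. Those results concern all supports of a given size. We know of no earlier tight approximation exponent for the reconstruction error, and of no polynomial-factor worst-case hardness for the null space constant of one given set.

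Our proofs use several known ideas.

- The reduction of minimax error to a radius is classical [14].
- Matrix columns serve as test directions in the sparse PCA algorithm of [15].
- Large random blocks of clauses come from birthday repetition [16], [17], and our consistency equations are those of Sherali and Adams [18].
- Lemma 2 uses the container algorithm of Kleitman and Winston [19], which Blais and Seth [20] applied to random sampling.
- Lemma 4 uses the Gaussian averaging argument of Marcinkiewicz and Zygmund.

### C. Paper Organization

Sec. II gives the computable bounds, Sec. III the hardness results, and Sec. IV the conclusions. All proofs are in the Appendix.

## II. Bounding the Reconstruction Error

### A. Definitions

Let
$$F=\begin{bmatrix}A\\ \sqrt\lambda E_T\end{bmatrix},\qquad \mathcal K=\{h:\|Fh\|_2\le\epsilon,\ \|h_{T^c}\|_1\le\tau\},\qquad \omega=\max_{h\in\mathcal K}\|Bh\|_2 .$$
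The set $\mathcal K$ is compact and symmetric, and has the origin in its interior. For $a\in\mathbb R^k$, convex duality gives
$$\psi(a):=\max_{h\in\mathcal K}a'Bh=\min\{\epsilon\|g\|_2+\tau\|\phi\|_\infty:\ B'a=F'g+\phi,\ \phi_T=0\}.\tag{3}$$
This is a second-order cone program. As is customary, we treat such programs as solved exactly.

**Algorithm 1.**

1. For $i=1,\dots,k$, find a minimizer $(g_i,\phi_i)$ in (3) with $a=e_i$. Let $G$ and $\Phi$ have rows $g_i'$ and $\phi_i'$, so that $B=GF+\Phi$.
2. Compute orthonormal eigenvectors $a_1,\dots,a_k$ of $GG'$, with eigenvalues $\eta_1,\dots,\eta_k$.
3. With $\Phi_j$ denoting the $j$th column of $\Phi$, return
$$\underline\omega=\max\Big\{\max_i\psi(e_i),\ \max_i\psi(a_i),\ \max_{j:\Phi_j\ne0}\frac{\psi(\Phi_j)}{\|\Phi_j\|_2}\Big\},$$
$$\overline\omega=\Big[\epsilon\Big(\sum_i\eta_i\psi(a_i)^2\Big)^{1/2}+\tau\max_j\psi(\Phi_j)\Big]^{1/2}.$$

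The algorithm is deterministic and solves at most $2k+m$ instances of (3).

### B. Reconstruction Error Bound

**Theorem 1.** For every $A$, $B$ and $T$,
$$\underline\omega\le\omega\le\mathcal E^*\le\mathcal E\le3\omega\le3\overline\omega\le3\sqrt2\,k^{1/4}\,\underline\omega .$$

Thus $3\overline\omega$ is always a valid error bound, and it exceeds the worst-case error by a factor of at most $5k^{1/4}$. The lower bound holds for every reconstruction method. It also comes with a witness: a maximizer $h$ in (3) that attains $\underline\omega$ gives two admissible signals $\hat\mu\pm h$ with the same noisy measurements.

Theorem 1 uses only an $\ell_1$ budget outside $T$. The next result treats exactly sparse signals of arbitrary amplitude, as in [1]. For a positive integer $s_0$, let $U(B)$ be the value of $\overline\omega$ computed with budgets $(1,\sqrt{s_0})$ in place of $(\epsilon,\tau)$.

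**Corollary 1.** Let $\Omega\subseteq T^c$, and suppose that
$$4\sqrt s\,U(E_\Omega)\le\sqrt{s_0}.\tag{4}$$
Let $x$ be supported on $T\cup\Delta$, where $\Delta\subseteq\Omega$ and $|\Delta|\le s$. If the first inequality of (2) holds and $\gamma=\epsilon/\sqrt{s_0}$, then for every $B$,
$$\|B(x-\hat x)\|_2\le3\epsilon\,U(B).$$
Moreover, (4) holds whenever $\delta_{|T|+s_0}\le1/2$ and $576\,s\sqrt{|\Omega|}\le s_0$.

**Remark 1.** The user checks only (4), and never has to verify restricted isometry. With $\Omega=\Delta$, the check succeeds on every such matrix and every $\Delta$ with $|\Delta|\le(s_0/576)^{2/3}$. For Gaussian matrices one may take $s_0$ of order $n/\log m$ when $|T|\le s_0$ [21]. In that setting the ERC sums $|\Delta|$ terms of order $n^{-1/2}$, so it reaches only $|\Delta|=O(\sqrt n)$.

### C. Proof Outline

Bounding the $k$ features separately loses a factor $\sqrt k$. However, the dual solutions of those $k$ problems express every $z=Bh$ through known vectors, namely the columns of $G$ and $\Phi$. We substitute this expression for one factor of $\langle z,z\rangle$ and bound the resulting linear functions of $z$ by (3). The loss $\sqrt k$ then falls on $\|z\|_2^2$ rather than on $\|z\|_2$.

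## III. Limits of Computable Bounds

### A. Assumptions

*Randomized ETH* states that no bounded-error randomized algorithm decides 3-SAT with $\nu_0$ clauses in time $2^{o(\nu_0)}$ [22].

The *planted clique conjecture* states the following for every fixed $\zeta\in(0,1/2)$. No randomized polynomial-time test distinguishes, with error tending to zero, the random graph $G(\nu,1/2)$ from the same graph with a clique planted on $\lceil\nu^{1/2-\zeta}\rceil$ random vertices.

An algorithm *approximates $\mathcal E$ within a factor $f$* if, with probability at least $2/3$, its output lies in $[\mathcal E,f\mathcal E]$.

### B. Hardness Results

**Theorem 2.** Assume randomized ETH and fix $\xi>0$. No polynomial-time algorithm approximates $\mathcal E$, or $\mathcal E^*$, within $O(k^{1/4-\xi})$. This holds even for $B=E_T$ and $k=|T|$. For the full error, $B=I$, the factor $O(|T|^{1/4-\xi})$ is likewise impossible.

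The instances in Theorem 2 have $m$ superpolynomial in $k$. An average-case assumption removes this feature.

**Theorem 3.** Assume the planted clique conjecture and fix $\xi>0$. For general $B$, no polynomial-time algorithm approximates $\mathcal E$, or $\mathcal E^*$, within $O(k^{1/4-\xi})$, even when $m=k^2$.

Next let $\Delta\subseteq T^c$, let $A_{T\cup\Delta}$ have full column rank, and define
$$\alpha=\max\{\|h_\Delta\|_1:\ Ah=0,\ \|h_{(T\cup\Delta)^c}\|_1\le1\}.$$
By the usual null space argument [21], minimizing $\|b_{T^c}\|_1$ subject to $Ab=Ax$ recovers every $x$ supported on $T\cup\Delta$ if and only if $\alpha<1$. The ERC of [1] gives the computable estimate $\alpha\le1-ERC_{T,0}(\Delta)$.

**Theorem 4.** Assume randomized ETH and fix $\xi\in(0,1/3)$. No randomized polynomial-time algorithm distinguishes $\alpha\ge1$ from $\alpha\le|\Delta|^{-1/3+\xi}$, even when $T=\emptyset$.

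So every polynomial-time sufficient condition for exact recovery rejects some instances in which recovery holds with a polynomial margin.

**Remark 2.** If $\ker A$ is the cut space of a graph, then $1/\alpha$ is a non-uniform sparsest cut value, which can be approximated within $O(\log|\Delta|)$ [23]. Theorem 4 rules out such a guarantee for general subspaces.

### C. Proof Outline

For a matrix $Z$ with $k$ rows and a subspace $X$, let
$$\omega_p(Z,X)=\max\{\|Zc\|_p:\ c\in X,\ \|c\|_1\le1\}.$$
Theorems 2 and 4 follow from one reduction.

**Proposition 1.** Fix $p\in\{1,2\}$ and $\xi>0$. Given a 3-CNF formula with $\nu_0$ clauses, $\nu_0$ large, a randomized algorithm running in time $2^{o(\nu_0)}$ outputs $Z$, $X$ and $\vartheta\ge1$, with $k\ge\nu_0$. With probability at least $0.85$:

- if the formula is satisfiable, then $\omega_p(Z,X)\ge k^{1/(p+2)-\xi}\,\vartheta$;
- if it is not, then $\omega_p(Z,X)\le\vartheta$.

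The proof has four steps.

1. We form random blocks of clauses, and *views* that each contain a fraction $1/Q$ of the blocks. A vector of the subspace gives each view a signed measure on its satisfying assignments, with consistent marginals on the blocks.
2. A satisfying assignment makes every marginal a point mass. If the formula is far from satisfiable, the average $\ell_2$ norm of the marginals is not much more than $1/Q$ (Lemmas 1–3).
3. A tensor power replaces $Q$ by a much larger $q$, with no further loss (Lemma 4).
4. About $q^{1+2/p}$ random rows preserve the gap, which is about $q^{1/p}$. This gives the exponent $1/(p+2)$.

## IV. Conclusions and Future Work

Over the class (2), the worst-case error of reg-mod-BPDN on $k$ features can be bracketed within $5k^{1/4}$ for every matrix. Under either of two standard hypotheses, this exponent is the best possible.

Two questions are not settled here. For $\alpha$, the optimal exponent lies between our $1/3$ and $1/2$; the latter is obtained by testing the rows of a Hadamard matrix as sign patterns. For $B=I$, Theorem 1 gives a factor $O(m^{1/4})$, and we have no matching hardness in terms of $m$.

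## Appendix

### A. Proof of Theorem 1

The inequalities $\underline\omega\le\omega$ and $\mathcal E^*\le\mathcal E$ follow from the definitions.

For $h\in\mathcal K$, the pairs $(\hat\mu+h,-Ah)$ and $(\hat\mu-h,Ah)$ are admissible and give the same $y$. Every estimator errs by at least $\|Bh\|_2$ on one of them. Hence $\omega\le\mathcal E^*$.

Let $r(b)=(Ab-y,\ \sqrt\lambda(b_T-\hat\mu_T))$. For an admissible pair, $\|r(x)\|_2\le\epsilon$ and $L(\hat x)\le L(x)\le\frac32\epsilon^2$. Therefore $\|r(\hat x)\|_2\le\sqrt3\epsilon$ and $\|\hat x_{T^c}\|_1\le\frac32\tau$. Since $F(\hat x-x)=r(\hat x)-r(x)$, we get $\hat x-x\in3\mathcal K$. Hence $\mathcal E\le3\omega$.

Now let $h\in\mathcal K$ and $z=Bh$. By symmetry of $\mathcal K$, $|a'z|\le\psi(a)$ for all $a$. Using $B=GF+\Phi$ and $\Phi_j=0$ for $j\in T$,
$$\|z\|_2^2=\langle G'z,Fh\rangle+\sum_{j\notin T}h_j\Phi_j'z\le\epsilon\Big(\sum_i\eta_i(a_i'z)^2\Big)^{1/2}+\tau\max_j|\Phi_j'z|\le\overline\omega^2 .$$
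Hence $\omega\le\overline\omega$.

Finally, (3) gives $\epsilon\|g_i\|_2\le\underline\omega$ and $\tau\|\phi_i\|_\infty\le\underline\omega$. Thus
$$\epsilon\Big(\sum_i\eta_i\Big)^{1/2}=\epsilon\|G\|_F\le\sqrt k\,\underline\omega,\qquad \tau\|\Phi_j\|_2\le\sqrt k\,\underline\omega .$$
Also $\psi(a_i)\le\underline\omega$ and $\psi(\Phi_j)\le\underline\omega\|\Phi_j\|_2$. It follows that $\overline\omega^2\le2\sqrt k\,\underline\omega^2$. ∎

### B. Proof of Corollary 1

Put $h=\hat x-x$, $a=\|Fh\|_2$ and $b=\|h_{T^c}\|_1$. By Theorem 1 and homogeneity, for every $B$,
$$\|Bh\|_2\le U(B)\max(a,b/\sqrt{s_0}).\tag{5}$$
Taking $B=E_\Omega$ and using (4) gives $2\|h_\Delta\|_1\le\frac12(\sqrt{s_0}\,a+b)$.

Expanding $L(\hat x)\le L(x)$ gives $\frac12a^2+\gamma b\le\epsilon a+2\gamma\|h_\Delta\|_1$. Hence $a^2+\gamma b\le3\epsilon a$. This implies $a\le3\epsilon$ and $b\le\frac94\epsilon\sqrt{s_0}$, and (5) yields the error bound.

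For the last claim, take any $h$. Split $T^c$ into sets $T_0,T_1,\dots$ of size $s_0$, the last possibly smaller, in decreasing order of $|h_j|$. Then $\sum_{i\ge1}\|h_{T_i}\|_2\le\|h_{T^c}\|_1/\sqrt{s_0}$. Applying restricted isometry to $T\cup T_0$ and to each $T_i$ gives
$$\|h\|_2\le\sqrt2\|Ah\|_2+(1+\sqrt3)\|h_{T^c}\|_1/\sqrt{s_0}.$$
By Theorem 1, $U(E_\Omega)\le\sqrt2(\sqrt2+1+\sqrt3)|\Omega|^{1/4}\le6|\Omega|^{1/4}$. This implies (4). ∎

### C. Proof of Proposition 1

We use Dinur's quasi-linear PCP theorem [24] in its bounded-occurrence form (see also [17]). There are constants $\delta\in(0,1)$ and $D$, and a polynomial-time reduction from 3-SAT with $\nu_0$ clauses to 3-SAT with $\nu\le\nu_0(\log\nu_0)^{O(1)}$ clauses, with the following properties. Each variable occurs in at most $D$ clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least $\delta\nu$ clauses of the output. By taking disjoint copies, assume $\nu\ge\nu_0$.

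Fix a small $\kappa\in(0,1/2)$ and a large integer $t$. Throughout, $\nu$ is sufficiently large. Set
$$Q=\lfloor\nu^{1/20}\rfloor,\quad d=Q^7,\quad\beta=\frac1{dQ^\kappa},\quad r=\Big\lceil\frac{\ln(4/\delta)}\beta\Big\rceil,\quad\sigma=\frac{12r}{dQ}.$$
Then $1/Q\le\sigma=O(Q^{\kappa-1})$.

**Blocks and views.** Form $dQ$ *blocks*, arranged in $d$ groups of $Q$. Each block contains each clause independently with probability $\beta$. A *view* $u$ consists of one block from each group.

A *label* of a block or a view is an assignment to the variables of its clauses that satisfies those clauses. Two labeled blocks *conflict* if they give different values to some variable. The symbols $\mathbb E_v$ and $\mathbb E_u$ denote uniform averages over blocks and views.

**Lemma 1.** With probability $1-o(1)$, every block has at most $2\beta\nu$ clauses, and the following holds for an unsatisfiable input. Among any $r$ distinct blocks, labeled in any way, one conflicts with at least $c_0/\beta$ of the others. Here $c_0>0$ depends only on $\delta$ and $D$.

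*Proof.* There are $Q^8$ blocks and $\beta^2\nu\ge Q^4$. The size bound follows from Chernoff's inequality.

Given a block of size at most $2\beta\nu$, at most $6D\beta\nu$ clauses share a variable with it. Another block contains more than $12D\beta^2\nu$ of these with probability $e^{-\Omega(Q^4)}$. So, with probability $1-o(1)$, any two blocks share at most $36D\beta^2\nu$ variables.

A fixed set of $r$ blocks misses each clause independently with probability at most $\delta/4$. It misses more than $\delta\nu/2$ clauses with probability at most $e^{-\delta^2\nu/8}$. There are at most $Q^{8r}=e^{o(\nu)}$ such sets. So, with probability $1-o(1)$, each of them covers all but $\delta\nu/2$ clauses.

Now take $r$ labeled blocks. Give each variable a value that it receives from one of the labels, or any value if it receives none. This assignment violates at least $\delta\nu/2$ covered clauses. Each of those clauses contains a variable on which two labels disagree, so there are at least $\delta\nu/(2D)$ such variables. Hence there are at least $\delta/(72D^2\beta^2)$ conflicting pairs. Since $r=O(1/\beta)$, the claim follows. ∎

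From now on, assume the conclusions of Lemma 1. The reduction aborts if a block is too large.

**Lemma 2.** Let the input be unsatisfiable, and let $\mathcal L$ be a set of at most $dQ^4$ pairs (block, label). For a fraction $1-o(1)$ of the views $u$, every label $a$ of $u$ satisfies
$$\#\{v\in u:(v,a|_v)\in\mathcal L\}\le\sigma d.\tag{6}$$

*Proof.* Fix an order on $\mathcal L$. Given a conflict-free set $I\subseteq\mathcal L$, start with $\mathcal C=\mathcal L$ and $\mathcal F=\emptyset$. While $\mathcal C$ involves at least $r$ distinct blocks, take the first element of $\mathcal C$ having the most conflicts within $\mathcal C$.

- If it is not in $I$, delete it from $\mathcal C$.
- If it is in $I$, move it to $\mathcal F$ and delete from $\mathcal C$ everything that conflicts with it.

At termination, $I\subseteq\mathcal F\cup\mathcal C$. The final $\mathcal C$ is determined by $\mathcal F$, because the run can be replayed from $\mathcal F$. By Lemma 1, each addition to $\mathcal F$ deletes at least $c_0/\beta$ elements. Thus $|\mathcal F|\le\beta|\mathcal L|/c_0=O(Q^4)$.

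Consequently there are $e^{O(Q^4\log Q)}$ sets of blocks, each of size at most $2r$, such that the blocks of every conflict-free $I$ lie in one of them.

The number of blocks that a random view takes from one such set is a sum of independent indicators, with mean at most $2r/Q=\sigma d/6$. By Chernoff's inequality it exceeds $\sigma d$ with probability at most $2^{-\sigma d}\le2^{-Q^6}$. Take a union bound over the sets. The pairs counted in (6) are conflict-free, so (6) follows. ∎

**The subspace.** Consider real arrays $c(u,a)$ indexed by views and their labels, with
$$\|c_u\|_1=\sum_a|c(u,a)|,\qquad\|c\|=\mathbb E_u\|c_u\|_1 .$$
For a block $v$ with label $b$, define
$$(Sc)_v(b)=\mathbb E_{u\ni v}\sum_{a:\,a|_v=b}c(u,a).$$
Let $X_0$ be the subspace on which, for all $v$ and $b$, the inner sum is the same for all $u\ni v$. For an array $z=(z_v)$ of vectors, put $|z|_p=(\mathbb E_v\|z_v\|_2^p)^{1/p}$.

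If the formula is satisfiable, let each $c_u$ be the point mass at the restriction of a fixed satisfying assignment. Then $c\in X_0$, $\|c\|=1$, and every $(Sc)_v$ is a coordinate vector.

**Lemma 3.** If the input is unsatisfiable, then $|Sc|_p\le(11\sigma)^{1/p}\|c\|$ for all $c\in X_0$ and $p\in\{1,2\}$.

*Proof.* Let $\|c\|=1$, $z=Sc$ and $\rho_v=\|z_v\|_2$. Each block lies in a fraction $1/Q$ of the views, so $\rho_v\le\|z_v\|_1\le Q$. Hence
$$\mathcal L=\{(v,b):|z_v(b)|\ge Q^{-2}\}$$
has at most $dQ^4$ elements.

There is a view $u$ with the following three properties.

- It satisfies (6). This fails with probability $o(1)$ by Lemma 2.
- It has $\|c_u\|_1\le2$. This fails with probability at most $1/2$ by Markov's inequality.
- For $p=1,2$, the average $\frac1d\sum_{v\in u}\rho_v^p$ is within $1/Q$ of $\mathbb E_v\rho_v^p$. Each average has variance at most $Q^4/d=Q^{-3}$, so this fails with probability at most $2/Q$.

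Let $V=\{v\in u:\rho_v\ge1/Q\}$. Since $z_v$ is the marginal of $c_u$ for each $v\in u$,
$$\sum_{v\in V}\rho_v=\sum_ac(u,a)\sum_{v\in V}\frac{z_v(a|_v)}{\rho_v}.$$
An inner term has magnitude at most $1$ if $(v,a|_v)\in\mathcal L$, and at most $1/Q$ otherwise. By (6), the right side is at most $2(\sigma d+d/Q)$. Therefore
$$\frac1d\sum_{v\in u}\rho_v\le2\sigma+\frac3Q\le5\sigma .$$
Also $\rho_v\le\|c_u\|_1\le2$ for $v\in u$, so $\frac1d\sum_{v\in u}\rho_v^2\le10\sigma$. The third property completes the proof. ∎

**Tensor powers.** For $S^{\otimes t}$, blocks, views and labels are replaced by $t$-tuples. The norms $\|\cdot\|$ and $|\cdot|_p$ are defined by the same formulas.

**Lemma 4.** Let $p\in\{1,2\}$. If $|Sc|_p\le\theta\|c\|$ on $X_0$, then $|S^{\otimes t}c|_p\le\theta^t\|c\|$ on $X_0^{\otimes t}$.

*Proof.* First let $c(u,a)$ take values in a Euclidean space, with each coordinate array in $X_0$. Apply the hypothesis to $\langle g,c\rangle$, where $g$ is standard Gaussian, and take expectations.

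For any matrix $M$, the singular value decomposition and Jensen's inequality give $\mathbb E\|Mg\|_2\ge\sqrt{2/\pi}\,\|M\|_F$, with equality for a single row. Use this for each $v$ when $p=1$, and for the whole array when $p=2$. The result is
$$\big(\mathbb E_v\|(Sc)_v\|_F^p\big)^{1/p}\le\theta\,\mathbb E_u\sum_a\|c(u,a)\|_2.\tag{7}$$

Now let $c\in X_0^{\otimes t}$. Fix $(v_2,\dots,v_t)$ and apply (7) to $(I\otimes S^{\otimes(t-1)})c$, treating the labels of $v_2,\dots,v_t$ as the Euclidean coordinates. Take the $L_p$ norm over $(v_2,\dots,v_t)$ and use the triangle inequality:
$$|S^{\otimes t}c|_p\le\theta\,\mathbb E_u\sum_a\big|S^{\otimes(t-1)}c(u,a;\cdot)\big|_p .$$
Each slice $c(u,a;\cdot)$ lies in $X_0^{\otimes(t-1)}$, so induction finishes the proof. ∎

Put $q=Q^t$ and $X=X_0^{\otimes t}\subseteq\mathbb R^{m_0}$. Rescale the coordinates so that $\|c\|$ becomes the ordinary $\ell_1$ norm, and let $H$ be $S^{\otimes t}$ in these coordinates.

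There are $Q^d$ views, each with at most $2^{6d\beta\nu}$ labels. So $H$ and equations for $X$ can be written down in time $2^{O(t\nu^{1-\kappa/20})}=2^{o(\nu_0)}$, and $\ln(2m_0)\le\nu$. Since $11\sigma\le Q^{2\kappa-1}$, we have the following.

- **(a)** In the satisfiable case, some $c^*\in X$ has $\|c^*\|_1=1$, and every $(Hc^*)_v$ is a coordinate vector.
- **(b)** In the unsatisfiable case, $|Hc|_p\le q^{(2\kappa-1)/p}\|c\|_1$ on $X$.
- **(c)** For each $j$, $(He_j)_v$ is $q$ times a coordinate vector for a fraction $1/q$ of the tuples $v$, and is zero for the rest.

**Choosing the rows when $p=2$.** Let $k=\nu q^2$. Express $H$ in an orthonormal basis for $|\cdot|_2$, and put $Z=\Gamma H$, where $\Gamma$ has $k$ rows of independent standard Gaussians.

The Chevet–Gordon inequality [25] states that, for a compact symmetric set $K$ and a standard Gaussian vector $g$,
$$\mathbb E\max_{z\in K}\|\Gamma z\|_2\le\sqrt k\max_{z\in K}\|z\|_2+\mathbb E\max_{z\in K}\langle g,z\rangle .$$
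Take $K=\{Hc:c\in X,\ \|c\|_1\le1\}$. By (c), every column of $H$ has norm $\sqrt q$, so the last term is at most $\sqrt{2q\nu}=\sqrt{2k/q}$.

In the unsatisfiable case, (b) now gives $\mathbb E\,\omega_2\le(1+\sqrt2)\sqrt k\,q^{\kappa-1/2}$. Round the entries of $Z$ to multiples of $1/k$, which changes $\omega_2$ by at most $k^{-1/2}$. By Markov's inequality, with probability at least $0.9$,
$$\omega_2\le\vartheta:=30\sqrt k\,q^{\kappa-1/2}.$$
In the satisfiable case, $|Hc^*|_2=1$, so $\omega_2\ge\sqrt k/2$ with probability $1-o(1)$.

**Choosing the rows when $p=1$.** Let $k=\nu q^3$. Independently for each $i\le k$, choose a uniform tuple $v_i$ and a uniform sign vector $g_i$ indexed by its labels. Put $(Zc)_i=\langle g_i,(Hc)_{v_i}\rangle$.

In the satisfiable case, $\|Zc^*\|_1=k$ by (a).

In the unsatisfiable case, (b) gives $\mathbb E|(Zc)_i|\le q^{2\kappa-1}$ for each $c\in X$ with $\|c\|_1\le1$. Let $\varepsilon_i$ be independent signs. Symmetrization and the contraction inequality $\mathbb E\sup\sum\varepsilon_i|y_i|\le\mathbb E\sup\sum\varepsilon_iy_i$ [26] give
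$$\mathbb E\,\omega_1\le kq^{2\kappa-1}+2\,\mathbb E\max_j|Y_j|,\qquad Y_j=\sum_i\varepsilon_iZ_{ij}.$$
By (c), $|Z_{ij}|$ equals $q$ with probability $1/q$ and is zero otherwise. Hence
$$\mathbb E\,e^{\pm Y_j/q^2}=\Big(1+\frac{\cosh(1/q)-1}q\Big)^k\le e^{k/q^3}=e^\nu .$$
It follows that $\mathbb E\max_j|Y_j|\le q^2(\ln(2m_0)+\nu)\le2k/q$. So $\mathbb E\,\omega_1\le5kq^{2\kappa-1}$, and with probability at least $0.9$,
$$\omega_1\le\vartheta:=50kq^{2\kappa-1}.$$

**The exponent.** For both values of $p$, $\vartheta\ge1$, and the value in the satisfiable case is at least $\vartheta q^{(1-2\kappa)/p}/60$. Since $\nu\le Q^{21}$, we have $k\le q^{1+2/p+21/t}$. The ratio of these two exponents of $q$ is
$$\frac{1-2\kappa}{p+2+21p/t}.$$
For small $\kappa$ and large $t$, this exceeds $1/(p+2)-\xi$. ∎

### D. Proofs of Theorems 2 and 4

Let $R$ be the orthogonal projector onto $X^\perp$. It is rational and can be computed in time polynomial in the size of the instance.

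*Theorem 2.* Apply Proposition 1 with $p=2$ and with $\xi/2$ in place of $\xi$. Let $T$ be the first $k$ coordinates, and set
$$A=\begin{bmatrix}I&-Z\\0&R\end{bmatrix},\quad\tau=1,\quad\epsilon=\Big(m_0+\sum_{i,j}|Z_{ij}|\Big)^{-1},\quad\lambda=\epsilon^4 .$$

If $c\in X$ and $\|c\|_1\le1$, then $(Zc,c)\in\mathcal K$.

Conversely, let $h\in\mathcal K$ and write $h_{T^c}=c+e$ with $e=Rh_{T^c}$. Then $c\in X$, $\|e\|_2\le\epsilon$ and $\|c\|_1\le2$. Hence
$$\|h_T\|_2\le\epsilon+\|Zc\|_2+\|Ze\|_2\le2\omega_2+1 .$$

For both $B=E_T$ and $B=I$, we obtain $\omega_2\le\omega\le2\omega_2+2$. By Theorem 1, $\mathcal E$ and $\mathcal E^*$ are at most $12\vartheta$ in the unsatisfiable case and at least $k^{1/4-\xi/2}\vartheta$ in the satisfiable case. A polynomial-time approximation within $O(k^{1/4-\xi})$, repeated to reduce its error probability, would decide 3-SAT in time $2^{o(\nu_0)}$. ∎

*Theorem 4.* Apply Proposition 1 with $p=1$. Use the same form of $A$, with $Z$ divided by $k^{1/3-\xi}\vartheta$. Let $T=\emptyset$ and let $\Delta$ be the first $k$ coordinates. Then $\alpha=\omega_1/(k^{1/3-\xi}\vartheta)$, which is at least $1$ in the satisfiable case and at most $k^{-1/3+\xi}$ otherwise. ∎

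### E. Proof of Theorem 3

Take a graph on $\nu$ vertices with $\pm1$ adjacency matrix $W$. Choose three disjoint vertex sets $V_0,V_1,V_2$, each of size $k=\lfloor\nu/3\rfloor$. Let $K=\lfloor\nu^{1/2-\zeta}/4\rfloor$, and define the $k\times k^2$ matrix
$$B_{i,(j,l)}=W_{ij}W_{il},\qquad i\in V_0,\ j\in V_1,\ l\in V_2 .$$
Set $A=I$, $T=\emptyset$, $\epsilon=1/K$ and $\tau=1$.

Suppose a clique is planted. With probability $1-o(1)$, each of the three sets contains $K$ clique vertices. Let $h$ equal $K^{-2}$ on the corresponding $K^2$ pairs $(j,l)$ and zero elsewhere. Then $h\in\mathcal K$, and $K$ entries of $Bh$ equal $1$. So $\omega\ge\sqrt K$.

Suppose no clique is planted. The rows of $B$ are then independent and identically distributed, with $\pm1$ entries and identity second-moment matrix. For such a matrix, $B/\sqrt k$ has $\delta_s\le1/2$ with probability $1-o(1)$ if $k\ge Cs\log^4m$, where $C$ is an absolute constant [21, Ch. 12]. This applies with $s=K^2$. Splitting $h\in\mathcal K$ into sorted pieces of size $s$, as in Appendix B, gives
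$$\|Bh\|_2\le\sqrt{3k/2}\,\big(\|h\|_2+\|h\|_1/K\big)\le3\sqrt k/K .$$

The ratio between the two cases is $\Omega(k^{1/4-3\zeta/2})$. By Theorem 1, $\mathcal E$ and $\mathcal E^*$ lie in $[\omega,3\omega]$. Taking $\zeta<\min(2\xi/3,1/2)$, an approximation within $O(k^{1/4-\xi})$ would detect the clique. ∎
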